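# From Improvement to Lock-In: A Sharp Annealing Law for Iterative Training on Contaminated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly trained on a mixture of real data and the output of their predecessors. Bakshi and Chakraborty showed that a categorical model trained this way recovers the target when the sample size grows quickly enough, and their experiments suggest the same for other models. We determine the long-run behavior of iterated exact maximum likelihood in regular parametric models, without assuming convexity, and find that fast growth can prevent recovery. When the real fraction $\alpha_t$ is small, retraining acts as simulated annealing on the Kullback–Leibler risk. Its inverse temperature is twice the expected number $m_t$ of real samples in a batch. Let $S_t=\sum_{s\le t}\alpha_s$, and let $\Delta>0$ be the depth of the deepest spurious well of the risk. The target is recovered when $m_t$ diverges more slowly than $(\log S_t)/(2\Delta)$, and consistency fails when it grows faster. In dimension $d$, the best asymptotic risk over nondecreasing sequences $m_t$ is $d\Delta/(2\log S_t)$. Failure occurs already for a mixture of three Gaussians, and discarding data at random restores consistency.

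## 1. Introduction

A growing part of the text and images on the web is produced by generative models. Each new model is therefore fitted partly to the output of earlier ones, usually without knowing which samples are real. With no real data, this loop leads to *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). A central question is whether a continuing supply of real data, however diluted, corrects the errors that a model inherits.

Bakshi and Chakraborty (2026) answer this for categorical models. If round $t$ uses $n_t$ samples with real fraction $\alpha_t\downarrow0$, then contamination-agnostic training is consistent whenever $\sum_t\alpha_t=\infty$ and $\sum_t1/n_t<\infty$. With a fixed real fraction, any $n_t\uparrow\infty$ suffices. They also show that a population-level round never increases the risk in any model class, and they report similar long-run behavior in simulations of other classes, including Gaussian mixtures. These findings suggest that enough data per round guarantees recovery.

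We show that this principle fails in regular models whose risk has a spurious well, and we identify the law that replaces it. Every round in this paper computes a *global* maximizer of the likelihood. The synthetic part of the batch nevertheless ties each fit to its predecessor, so the sequence of fits performs a local search. Sampling noise lets this search leave a well, and large batches remove that noise. Our contributions are the following.

- We characterize which wells retain the fitted model, in terms of the series $\sum_t\alpha_te^{-2Dn_t\alpha_t}$. This gives a consistency threshold with an exact constant.
- We find the optimal asymptotic risk, including its constant, over all schedules in which the number of real samples per round is nondecreasing. A single spurious well makes this rate logarithmic, even when unlimited data are available.
- We show that $\sum_t1/n_t<\infty$, which ensures consistency for categorical models, rules it out for such schedules when there is a spurious well. We also give one subsampling rule that is consistent for every model in our class.

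Section 2 describes the setting and earlier work. Section 3 states the main results, and Section 4 gives examples. All proofs are in the appendices.

## 2. Theoretical Setup

**Mixture modeling:** Let $P^*$ be the target and $\{P_\theta:\theta\in\Theta\}$ the model class. The initial fit $\hat\theta_0$ is arbitrary; for instance, it may be trained on clean data. At round $t\ge1$ we draw $n_t$ independent samples from
$$\alpha_tP^*+(1-\alpha_t)P_{\hat\theta_{t-1}},\qquad \alpha_t\in(0,1],$$
and $\hat\theta_t$ is a global maximizer of their likelihood, chosen as a measurable function of the batch. Write
$$m_t=n_t\alpha_t,\qquad S_t=\sum_{s=1}^t\alpha_s,\qquad \gamma=\liminf_{t\to\infty}\frac{m_t}{\log S_t}.$$
A schedule $(\alpha_t,n_t)$ is *admissible* if $S_t\to\infty$ and $m_t/\bar m_t\to1$ for some positive nondecreasing sequence $\bar m_t$.

**Model class:** Put $\ell_\theta=\log p_\theta$. Except in Proposition 4.2, we make two assumptions.

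**Assumption 2.1 (Regularity).** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\theta\mapsto P_\theta$ is injective. The densities are positive, and $\ell_\theta(X)$ is $C^3$ in $\theta$. Its first three derivatives are bounded on $\Theta$ by a function $B(X)$ such that, for some $c_*>0$, $\mathbb Ee^{c_*B}$ is bounded uniformly over $P^*$ and all $P_\theta$. The usual identities
$$\mathbb E_\theta\nabla\ell_\theta=0,\qquad \mathbb E_\theta\nabla\ell_\theta\nabla\ell_\theta^\top=-\mathbb E_\theta\nabla^2\ell_\theta=:I(\theta)$$
hold, and $I$ is positive definite and Lipschitz.

We measure performance by the excess log loss,
$$U(\theta)=\max_{\theta'\in\Theta}\mathbb E_{P^*}[\ell_{\theta'}-\ell_\theta],\qquad R_t=\mathbb E\,U(\hat\theta_t).$$
Training is *consistent* if $R_t\to0$. The model is *well specified* if $P^*=P_{\theta^*}$ for an interior point $\theta^*$, in which case $U(\theta)=\mathsf{KL}(P^*\|P_\theta)$.

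**Assumption 2.2 (Tame landscape).** The stationary set
$$\Sigma=\{x\in\Theta:\nabla U(x)\cdot(w-x)\ge0\text{ for all }w\in\Theta\}$$
has finitely many connected components, and any two points of a component are joined by a Lipschitz path in it.

This holds if $\Sigma$ is finite. It also holds if $\Theta$ is a polytope and $U$ is real analytic near it. Indeed, $\Sigma$ is then a compact semianalytic set, and such a set has finitely many components, each connected by rectifiable curves (Bierstone and Milman, 1988, §§2 and 6).

**Wells and their depths:** For $h\ge U(x)$, let $\mathcal C(x,h)$ be the connected component of $\{U\le h\}$ containing $x$. Following Hajek (1988), define
$$\operatorname{dep}(x)=\inf\{D\ge0:\ \mathcal C(x,U(x)+D)\text{ contains a point with }U<U(x)\}.$$
This is the height one must climb from $x$ to reach a better model. It is infinite at global minimizers and zero at points that are not local minimizers. Set
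$$\mathcal M_D=\{x:\operatorname{dep}(x)\ge D\},\qquad \Delta=\sup\{\operatorname{dep}(x):U(x)>0\},$$
with $\sup\emptyset=0$. We say there is a *spurious well* if $\Delta>0$. Any strict local minimum that is not global gives one.

**Related Work:** Several positive results on retraining rely on linear or convex structure. Besides Bakshi and Chakraborty (2026), these include a sharp criterion for Gaussian estimation with accumulated data (Turgeman and Tirer, 2026) and rates over convex classes (Wang et al., 2026). Bertrand et al. (2024) and Barzilai and Shamir (2025) treat general likelihood models near the truth. On the negative side, Bakshi and Chakraborty give a two-element class on which the population update is stuck, and Amin et al. (2026) show that empirical risk minimization can fail under synthetic labels.

The closest precursor is Jangjoo et al. (2025). For exponential families with $m$ real samples per round, they use a formal diffusion approximation to derive a stationary density proportional to $e^{-2m\,\mathsf{KL}}$. The identification of $2m$ as an inverse temperature is thus already present in their work. Their risk is convex, so spurious wells do not arise.

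The series criterion for annealing is due to Hajek (1988). For diffusions and their discretizations, see Holley et al. (1989), Hwang and Sheu (1990), Gelfand and Mitter (1991), and Tang and Zhou (2021). Hu et al. (2017) discuss batch size as a temperature in stochastic gradient descent. These results do not cover iterated maximum likelihood. Its update is an implicit constrained optimization, its noise may be discrete, and it has no known invariant law. We must also follow it for times exponential in $m_t$, far beyond the range of a diffusion limit.

Our induction over wells adapts the cycle method of Freidlin and Wentzell (2012). Azizian et al. (2024) apply that theory to stochastic gradient descent under a condition like Assumption 2.2. We also borrow the Moreau envelope as a Lyapunov function from Davis and Drusvyatskiy (2019), and a moving quadratic form for boundary terms from Lions and Sznitman (1984).

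## 3. Iteratively Trained Non-Convex Models

At the population level, round $t$ minimizes
$$\alpha_tU(\theta)+(1-\alpha_t)\,\mathsf{KL}(P_{\hat\theta_{t-1}}\|P_\theta).$$
For small $\alpha_t$, the second term keeps the new fit close to the old one. As motivation, the sampled update in the interior of $\Theta$ is approximately
$$\hat\theta_t-\hat\theta_{t-1}\approx-\alpha_tI^{-1}\nabla U+\sqrt{\alpha_t/m_t}\;I^{-1/2}\xi_t,$$
where $\xi_t$ is standardized noise. The same matrix $I^{-1}$ governs the drift and the noise covariance. This explains why the Fisher information does not appear in the following theorem, which allows misspecified models.

**Theorem 3.1 (Annealing law).** *Let the schedule be admissible, with $\alpha_t\to0$ and $m_t\to\infty$. Fix $D>0$.*

1. *If $\sum_t\alpha_te^{-2Dm_t}=\infty$, then $\operatorname{dist}(\hat\theta_t,\mathcal M_D)\to0$ in probability.*
2. *If $\sum_t\alpha_te^{-2Dm_t}<\infty$, then for every $x\in\Theta$ and $b>D$,*
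$$\mathbb P\big(\hat\theta_t\in\mathcal C(x,U(x)+b)\text{ for all large }t\big)>0.$$
*Moreover, given $\hat\theta_s\in\mathcal C(x,U(x)+D)$, the probability of never leaving $\mathcal C(x,U(x)+b)$ afterwards tends to one as $s\to\infty$.*

Thus wells shallower than $1/(2\gamma)$ are vacated, while each deeper well retains the fit forever with positive probability.

**Corollary 3.2 (Consistency threshold).** *Let $\Delta>0$, and let the schedule be admissible with $\alpha_t\to0$.*

1. *If $m_t\to\infty$ and $\gamma<1/(2\Delta)$, then $R_t\to0$.*
2. *If $\gamma>1/(2\Delta)$, or if $\sum_t1/n_t<\infty$, then $\liminf_tR_t>0$.*
3. *If the model is well specified and $m_t$ is bounded, then $\liminf_tR_t>0$.*

**Remark 3.3.** Take a well-specified model with $\Delta>0$ and $\alpha_t=t^{-1/2}$. The choice $n_t\sim\sqrt t$ fails because it supplies too little real data. The choices $n_t=t$ and $n_t=t^2$ fail because they supply too much. The choice $n_t\sim c\sqrt t\log t$ succeeds for $0<c<1/(4\Delta)$ and fails for $c>1/(4\Delta)$.

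A learner who knows the mixture weights can avoid lock-in without knowing $\Delta$ or identifying any real sample.

**Corollary 3.4 (Discarding data restores consistency).** *Let the schedule be admissible, with $\alpha_t\to0$ and $m_t\to\infty$. If round $t$ is trained on only*
$$\min\Big\{n_t,\ \Big\lceil\sqrt{\log(2+S_t)}\,/\alpha_t\Big\rceil\Big\}$$
*of its samples, chosen at random, then $R_t\to0$, whatever the value of $\Delta\ge0$.*

### 3.1 The Best Achievable Rate

The noise needed to leave spurious wells also limits accuracy near the truth. The trade-off has an exact solution.

**Theorem 3.5 (Optimal risk).** *Let the model be well specified with $\Delta>0$. Fix weights with $\alpha_t\to0$ and $S_t\to\infty$. Then*
$$\inf_{(n_t)}\ \limsup_{t\to\infty}\ R_t\log S_t=\frac{d\,\Delta}{2},$$
*where the infimum is over all sample sizes that make the schedule admissible. If $m_t\sim\gamma\log S_t$ with $0<\gamma<1/(2\Delta)$, then $R_t\sim d/(4m_t)$.*

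Since $S_t\le t$, no admissible schedule achieves $R_t=o(1/\log t)$. For $\alpha_t=1/t$, the best rate is $1/\log\log t$.

### 3.2 Fixed Mixture Weights

The threshold persists when the real fraction is small and constant.

**Proposition 3.6.** *Let the model be well specified with $\Delta>0$, and fix $\zeta\in(0,1)$. There is $\bar\alpha>0$ such that the following holds whenever $\alpha_t\equiv\alpha\le\bar\alpha$ and $n_t\uparrow\infty$.*

1. *If $\liminf_t n_t/\log t\le(1-\zeta)/(2\alpha\Delta)$, then $R_t\to0$.*
2. *If $\liminf_t n_t/\log t\ge(1+\zeta)/(2\alpha\Delta)$, then $\liminf_tR_t>0$.*

When the batch size is also constant, the time needed to leave a well is exponential in the number of real samples per round.

**Proposition 3.7.** *Let $0<\operatorname{dep}(x)<\infty$. Start at $\hat\theta_0=x$ with constant $(\alpha,n)$, and let $\tau$ be the first round with $U(\hat\theta_\tau)<U(x)$. As $\alpha\to0$ and $n\alpha\to\infty$,*
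$$\frac{\log(\alpha\tau)}{2n\alpha}\longrightarrow\operatorname{dep}(x)\quad\text{in probability}.$$

## 4. Lock-In for Mixtures and Language Models

Spurious wells occur in standard, correctly specified models. The following configuration adapts the bad local optima found by Jin et al. (2016).

**Proposition 4.1.** *Let $P_\mu=\frac13\sum_{i=1}^3N(\mu_i,1)$ on*
$$\Theta=\{-2L\le\mu_1\le\mu_2-1\le\mu_3-2\le2L\},$$
*with true means $(-1,1,L)$. For all large $L$, Assumptions 2.1 and 2.2 hold and $\Delta\ge0.18$.*

Neural networks generally violate Assumption 2.1. Lock-in nevertheless holds for them under a stronger growth condition. The next result covers, for example, softmax transformers with a compact set of weights and a fixed sequence length. Here $U$ is viewed as a function of the fitted distribution.

**Proposition 4.2.** *Let $\mathcal P$ be any compact class of strictly positive distributions on a finite set. Let $\mathcal W$ be a relatively open and closed subset of $\{P\in\mathcal P:U(P)\le b\}$, and let $a<b$. There are $\bar\alpha,C>0$ with the following property. If $\alpha_t\le\bar\alpha$ for all $t>s$, and the fit at round $s$ lies in $\mathcal W\cap\{U\le a\}$, then it ever leaves $\mathcal W$ with probability at most $C\sum_{t>s}1/m_t$.*

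## 5. Conclusion & Future Directions

For regular models with a spurious well, agnostic retraining recovers the target only within a window of sample sizes. The number of real samples per round must diverge, but slowly, and the depth $\Delta$ fixes both the allowed growth and the best attainable risk.

These results are asymptotic and in fixed dimension. The probability of lock-in depends on the early rounds and can be very small after a large clean initial sample. We do not settle the boundary case $2\gamma\Delta=1$. Sharp thresholds for singular models, for strongly non-monotone schedules, and for training on accumulated data remain open.

## References

- Alemohammad, S., et al. (2024). Self-consuming generative models go MAD. *ICLR*.
- Amin, K., Bie, A., Kong, W., Syed, U., and Vassilvitskii, S. (2026). Learning from synthetic data: Limitations of ERM. arXiv:2601.15468.
- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*.
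- Bakshi, S. and Chakraborty, S. (2026). From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531.
- Barzilai, D. and Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
- Bertrand, Q., et al. (2024). On the stability of iterative retraining of generative models on their own data. *ICLR*.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Freidlin, M. and Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Gelfand, S. and Mitter, S. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29.
- Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.
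- Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Hu, W., Li, C. J., Li, L., and Liu, J.-G. (2017). On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.
- Hwang, C.-R. and Sheu, S.-J. (1990). Large-time behavior of perturbed diffusion Markov processes with applications to the second eigenvalue problem for Fokker–Planck operators and simulated annealing. *Acta Appl. Math.* 19.
- Jangjoo, F., Marsili, M., and Roudi, Y. (2025). Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623.
- Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M., and Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*.
- Lions, P.-L. and Sznitman, A.-S. (1984). Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37.
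- Shumailov, I., et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Tang, W. and Zhou, X. Y. (2021). Simulated annealing from continuum to discretization. arXiv:2102.02339.
- Turgeman, R. and Tirer, T. (2026). Model collapse is avoidable even as real data vanishes. arXiv:2611.00259.
- Wang, K., Niu, H., and Li, D. (2026). Can generative artificial intelligence survive data contamination? arXiv:2602.16065.

## Appendix A. Proofs & Additional Results in Section 3

We first expand a single round. We then bound the probabilities of moving uphill and of following a given path, combine these bounds by induction over wells, and finally let the temperature decrease.

Constants $c,C>0$ may change from line to line and never depend on the schedule. Write $|v|_x^2=v^\top I(x)v$, and let
$$N(x)=\{\nu:\nu\cdot(w-x)\le0\text{ for all }w\in\Theta\}$$
be the normal cone. Fix a closed ball in $\Theta$ with center $o$ and radius $r_0$. Put $x^\eta=(1-\eta)x+\eta o$ and $\Theta^\eta=\{x^\eta:x\in\Theta\}$. The ball of radius $r_0\eta$ about any point of $\Theta^\eta$ lies in $\Theta$, so
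$$\nu\cdot(x-z)\ge r_0\eta|\nu|\qquad\text{for }\nu\in N(x),\ z\in\Theta^\eta.\tag{1}$$

### A.1 A single round

Consider a round with current fit $x$, weight $\alpha$ and size $n$, and put $m=n\alpha$ and $Q=\alpha P^*+(1-\alpha)P_x$. We allow sampling from the tilted law
$$dQ_\beta=\exp\{\beta\cdot\nabla\ell_x-\psi(\beta)\}\,dQ,$$
where $\psi$ normalizes. The actual process has $\beta=0$. Let $\bar\ell$ be the average log-likelihood of the batch and $x'$ its maximizer. Set
$$Z=\nabla\bar\ell(x),\qquad Y=|Z|+\|\nabla^2\bar\ell(x)+I(x)\|.$$
Then $\mathbb EZ=\nabla\psi(\beta)$ and $\operatorname{Cov}Z=\nabla^2\psi(\beta)/n$.

**Lemma A.1.** *Fix $A,m_0>0$, and allow constants to depend on $A$. If $\alpha$ is small enough, $m\ge m_0$ and $|\beta|\le A\alpha$, then, uniformly in $x$,*
$$\nabla\psi(0)=-\alpha\nabla U(x),\quad\nabla^2\psi(\beta)=I(x)+O(\alpha),\quad\mathbb EY^2\le C(\alpha^2+1/n).\tag{2}$$
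*There is an event $G$, defined without reference to $\beta$, with $\mathbb P(G^c)\le\alpha^4\exp(-m\alpha^{-1/4})$. On $G$ we have $Y\le\alpha^{1/4}$ and*
$$x'-x=I(x)^{-1}(Z+\omega-\nu),\tag{3}$$
*where $\nu\in N(x')$, $|\omega|\le CY|Z|$ and $|x'-x|+|\nu|\le C|Z|$. Moreover,*
$$\mathbb E[e^{sY^2};G]\le\exp\{Cs(\alpha^2+1/n)\}\qquad(0\le s\le cn).\tag{4}$$

*Proof.* For small $\alpha$, the envelope condition gives $\mathbb E_{Q_\beta}e^{c_*B/2}\le C$. It also gives $|\mathbb E_{Q_\beta}f-\mathbb E_xf|\le C\alpha$ whenever $|f|\le B+B^2$. With the information identities, this proves (2).

Bernstein's inequality gives $\mathbb P(Y>C\alpha+u)\le Ce^{-cnu^2}$ for $0\le u\le1$. Hence $\tilde Y=\min\{(Y-C\alpha)^+,1\}$ satisfies $\mathbb Ee^{cn\tilde Y^2}\le C$ after decreasing $c$. Jensen's inequality then yields (4) for any $G\subset\{Y\le1\}$.

Let $\lambda_0>0$ bound the eigenvalues of $I$ from below. Let $C_0-1$ bound the mean of $B$ under all the laws considered, and set $r_1=\lambda_0/(2C_0)$. By Scheffé's lemma, injectivity, compactness and Pinsker's inequality, there is $c_0>0$ with $\mathsf{KL}(P_x\|P_w)\ge c_0$ whenever $|x-w|\ge r_1$. With $\bar B$ the batch average of $B$, define
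$$G=\Big\{\bar B\le C_0,\quad Y\le\alpha^{1/4},\quad\sup_w\big|\bar\ell(w)-\bar\ell(x)+\mathsf{KL}(P_x\|P_w)\big|<c_0\Big\}.$$
When $\bar B\le C_0$, the function in the supremum is $2C_0$-Lipschitz, so it suffices to control it on a fixed finite net. Bernstein's inequality therefore gives
$$\mathbb P(G^c)\le Ce^{-cn\sqrt\alpha}=Ce^{-cm/\sqrt\alpha},$$
which implies the stated bound for small $\alpha$.

On $G$, the inequality $\bar\ell(x')\ge\bar\ell(x)$ forces $|x'-x|<r_1$. Taylor's theorem then gives $0\le|Z||x'-x|-\lambda_0|x'-x|^2/4$, so $|x'-x|\le C|Z|$. Optimality gives $\nu:=\nabla\bar\ell(x')\in N(x')$. Expanding this gradient at $x$ proves (3). ∎

### A.2 Local estimates at a fixed temperature

Let $(\theta_t)$ be the *censored chain*, which moves to $x'$ on $G$ and stays at $x$ otherwise. Its jumps are at most $C\alpha_t^{1/4}$. We call $S_t$ the *clock time*, and write $\tau_b$ for the first round with $U(\theta_t)\ge b$. A *stationary value* is an element of $U(\Sigma)$.

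A *$(\rho,m)$-schedule* has $\alpha_t\le\rho$ and $|m_t/m-1|\le\rho$ for all $t$, and $S_t\to\infty$. A statement holds *for cold schedules* if, for some $\rho>0$, it holds for all $m\ge1/\rho$ and all $(\rho,m)$-schedules. Here $\rho$ may depend on previously fixed levels, paths and tolerances, but not on the starting state. These classes are invariant under time shifts, so such statements can be applied at stopping times.

**Lemma A.2 (Moving uphill).** *Fix $\varepsilon>0$. The following hold for cold schedules and all starting points $y$, even without the upper bound on $m_t$.*

1. *If a fixed interval $[a,b]$ contains no stationary value, the chain reaches $\{U\ge b\}$ before $\{U\le a\}$ with probability at most $e^{-2m(b-U(y)-\varepsilon)}$.*
2. *With probability at least $1/2$, $U(\theta_t)\le U(y)+\varepsilon$ whenever $S_t\le1$.*

*Proof.* For small $\sigma>0$, put $\eta=\sigma^{3/2}$ and
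$$F(x)=\min_{z\in\Theta^\eta}\Big\{U(z)+\frac{|x-z|_z^2}{2\sigma}\Big\}.$$
Let $z$ be a minimizer and $g=(x-z)/\sigma$. Comparison with $x^\eta$ gives $|g|\le C$ and $|F-U|\le C\sigma$. Since $I$ and $\nabla U$ are Lipschitz, moving $z$ towards $w\in\Theta^\eta$ gives
$$(\nabla U(x)-I(x)g)\cdot(w-z)\ge-C\sigma|w-z|.$$
Taking $w=x^\eta$, for which $w-z=\sigma(g+O(\sqrt\sigma))$, we obtain
$$\nabla U(x)\cdot g\ge|g|_x^2-C\sqrt\sigma.\tag{5}$$
Letting $w$ vary gives $\min_{w\in\Theta}\nabla U(x)\cdot(w-x)\ge-C(|g|+\sigma)$. The left side is continuous and negative off $\Sigma$. In the setting of part 1, it follows that $|g|_x\ge g_0>0$ on $U^{-1}[a,b]$, with $g_0$ independent of small $\sigma$.

Put $v=I(x)^{-1}I(z)g=g+O(\sigma)$. Using $z$ as a competitor in $F(x')$, equation (3) gives, on $G$,
$$F(x')-F(x)\le v\cdot(Z+\omega-\nu)+C|Z|^2/\sigma.$$
By (1) at $x'$, we have $v\cdot\nu\ge(r_0\sqrt\sigma-C\sigma)|\nu|-C|Z|^2/\sigma$. So, for small $\sigma$,
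$$F(x')-F(x)\le v\cdot Z+C_\sigma Y^2\qquad\text{on }G.$$

Fix $\delta\in(0,1/2]$, and set $\lambda=2m(1-\delta)$ and $p=1+\delta/2$. For small $\rho$, we have $p\lambda/(2m_t)\le1-\delta/4$ and $\lambda/n_t\le3\alpha_t$. By (2) and (5),
$$\frac1p\log\mathbb Ee^{p\lambda v\cdot Z}=\frac{n_t}p\,\psi\Big(\frac{p\lambda v}{n_t}\Big)\le\lambda\alpha_t\Big(-\frac\delta4|g|_x^2+C\sqrt\sigma+C\rho\Big).$$
Apply Hölder's inequality with exponent $p$ and its conjugate, and bound the second factor by (4). This gives
$$\mathbb E\big[e^{\lambda(F(\theta_t)-F(x))}\mid\theta_{t-1}=x\big]\le\exp\Big\{\lambda\alpha_t\Big(-\frac\delta4|g|_x^2+\zeta\Big)\Big\}+\alpha_t^4\tag{6}$$
whenever $\zeta\ge C\sqrt\sigma+C_\sigma\rho$. Any fixed $\zeta>0$ is allowed if we choose $\sigma$ and then $\rho$ small.

For part 1, take $\zeta=\delta g_0^2/8$. For large $m$, the right side of (6) is at most one on $U^{-1}[a,b]$. Optional stopping bounds the probability by $e^{-\lambda(b-U(y)-C\sigma)}$, which suffices when $\delta$ and $\sigma$ are small.

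For part 2, take $\delta=1/2$ and $\zeta=\varepsilon/4$. Then $\exp\{m(F(\theta_t)-\varepsilon S_t/2)\}$ is a supermartingale, and the maximal inequality bounds the failure probability by $e^{-m(\varepsilon/2-C\sigma)}$. ∎

A *controlled path* is a Lipschitz map $z:[0,T]\to\Theta$, together with a bounded measurable $u$, such that
$$\nu_s:=I(z)(u-\dot z)-\nabla U(z)\in N(z(s))\quad\text{for almost every }s.$$
Its *cost* is $J=\frac14\int_0^T|u|_z^2\,ds$.

**Lemma A.3 (Following a path).** *For each controlled path and $\varepsilon>0$, there is $r>0$ such that the following holds for cold schedules and all starts within $r$ of $z(0)$. With probability at least $e^{-2m(J+\varepsilon)}$, the chain comes within $\varepsilon$ of $z(T)$ by clock time $T$, and until then stays within $\varepsilon$ of the path with no censored round. Without the upper bound on $m_t$, this event still has positive probability.*

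*Proof.* The statement passes to concatenations, by choosing the radii backwards. We may therefore assume $T\le T_0$, for a small $T_0$ depending only on the model and on bounds for $|u|$ and $|\dot z|$. Constants may depend on these bounds.

Fix a small $\eta$, and take $r=\eta$ and $\rho\le\eta$. Let $t_*$ be the last round with $S_{t_*}\le T$. Set
$$z_t=z(S_t),\qquad e_t=\theta_t-z_t^\eta,\qquad V_t=|e_t|_{z_t}^2.$$
Let $\tau$ be the smaller of $t_*$ and the first round with $V_t>c_1\eta$, where $c_1$ is chosen below. Define $\tilde{\mathbb P}$ by tilting each round $t\le\tau$ with $\beta_t=\int_{S_{t-1}}^{S_t}u\,ds$.

Consider such a round, with $x=\theta_{t-1}$ and $e=e_{t-1}$. Since $I$ is Lipschitz,
$$V_t-V_{t-1}\le2e^\top I(z_{t-1})\big[(\theta_t-x)-(z_t^\eta-z_{t-1}^\eta)\big]+C(\alpha_t\eta+\alpha_t^2+Y^2).$$
Put $v=I(x)^{-1}I(z_{t-1})e$. Then $|v-e|\le C|e|(|e|+\eta)\le r_0\eta$ if $c_1$ is a small constant. By (1), $v\cdot\nu\ge-CY^2$ on $G$. Hence (3) gives
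$$e^\top I(z_{t-1})(\theta_t-x)\le(v\cdot Z)\mathbf 1_G+CY^2.$$
By Lemma A.1, the tilted conditional mean of $Z\mathbf 1_G$ is $-\alpha_t\nabla U(x)+I(x)\beta_t+O(\alpha_t^2)$. Now replace $v$ by $e$, and evaluate $I$ and $\nabla U$ at $z(s)$. Since $|e|^2\le C\eta$, the resulting errors are $O(\alpha_t\eta)$. Thus
$$\tilde{\mathbb E}[V_t-V_{t-1}\mid\text{past}]\le2\int_{S_{t-1}}^{S_t}e\cdot\nu_s\,ds+C\alpha_t\eta\le C\alpha_t\eta.$$
The last step uses $(x-z(s))\cdot\nu_s\le0$ and $e=x-z(s)+O(\eta)$.

It follows that $\tilde{\mathbb E}V_\tau\le C\eta^2+CT_0\eta\le c_1\eta/4$ when $T_0$ and $\eta$ are small. Let $E$ be the event that $V_t\le c_1\eta$ for all $t\le t_*$ and none of these rounds is censored. Markov's inequality and Lemma A.1 give $\tilde{\mathbb P}(E)\ge2/3$. For small $\eta$, $E$ implies the required event. We have not yet used the upper bound on $m_t$, and absolute continuity gives $\mathbb P(E)>0$.

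Finally, the log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ is
$$\Lambda=\sum_{t\le\tau}n_t\big(\beta_t\cdot Z_t-\psi_t(\beta_t)\big).$$
By (2), its terms have tilted conditional means $\frac12n_t(|\beta_t|^2_{\theta_{t-1}}+O(\alpha_t^3))$. By Cauchy–Schwarz, these sum to at most $2m(J+C\sqrt\eta)$. The conditional variances sum to at most $Cm$. For small $\eta$ and large $m$, Chebyshev's inequality gives $\tilde{\mathbb P}(\Lambda>2m(J+\varepsilon/2))\le1/6$. Therefore
$$\mathbb P(E)=\tilde{\mathbb E}[e^{-\Lambda};E]\ge\tfrac12e^{-2m(J+\varepsilon/2)},$$
which proves the claim. ∎

### A.3 Moving between wells

We use three facts about the landscape.

**(L1) Finiteness.** If a path $z$ in $\Theta$ is differentiable at an interior time $s$, then $\nu\cdot\dot z(s)=0$ for every $\nu\in N(z(s))$. Since $-\nabla U\in N$ on $\Sigma$, the function $U$ is constant on each component of $\Sigma$. So there are finitely many stationary values and finitely many depths. Let $\kappa$ be the smallest gap between stationary values, or $1$ if there is only one.

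On each component of $\{U\le h\}$ or $\{U<h\}$, the minimum of $U$ is attained at a stationary point. These sets therefore have finitely many components. In particular, for fixed $h$ and cold schedules, the chain cannot jump between components of $\{U\le h\}$. Its overshoot at any level is also arbitrarily small. We use both observations without further comment.

**(L2) No merging between stationary values.** If $(a,b]$ contains no stationary value and $A$ is a component of $\{U\le b\}$, then $A\cap\{U\le a\}$ is a single component of $\{U\le a\}$.

To see this, let $\Pi$ be the Euclidean projection onto $\Theta$. The Lipschitz field $f(x)=\Pi(x-\nabla U(x))-x$ has a flow that preserves $\Theta$. It vanishes only on $\Sigma$ and satisfies $\nabla U\cdot f\le-|f|^2$. For $a'\in(a,b]$, the flow maps $A$ in a fixed time onto a connected subset of $A\cap\{U\le a'\}$. Every point of the latter set is joined within it to its image. So that set is nonempty, compact and connected, and the same holds for the intersection as $a'\downarrow a$.

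**(L3) Descent paths.** Every $x$ is the start of a path $z:[0,\infty)\to\Theta$ with control $u=0$. To construct it, let $z_{k+1}$ minimize $\nabla U(z_k)\cdot w+|w-z_k|_{z_k}^2/(2\sigma)$ over $w\in\Theta$. The linear interpolations with time step $\sigma$ are uniformly Lipschitz. Along a subsequence $\sigma\to0$, they converge locally uniformly and their derivatives converge weakly. The optimality conditions pass to the limit and give
$$(I(z)\dot z+\nabla U(z))\cdot(w-z)\ge0\quad\text{for all }w\in\Theta,\text{ at almost every time}.$$
By (L1), $\frac d{ds}U(z)=-|\dot z|_z^2$. Thus $\int|\dot z|^2<\infty$, and the display shows that $z$ has an accumulation point in $\Sigma$. The time reversal $\tilde z$ of $z|_{[0,T]}$ is controlled by $u=2\dot{\tilde z}$, at cost $U(x)-U(z(T))$.

We record routes using the following notation. Write
$$x\to y\ \ [h,D,J]$$
if, for every $\varepsilon>0$, there is $r>0$ such that the following holds for cold schedules and all starts within $r$ of $x$. With probability at least $e^{-2m(J+\varepsilon)}$, the chain comes within $\varepsilon$ of $y$ by clock time $e^{2m(D+\varepsilon)}$, and has $U\le h+\varepsilon$ until then. We allow $h=\infty$.

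Routes concatenate, by taking maxima of $h$ and $D$ and adding the costs $J$. A finite cover makes the bounds uniform over any compact set of starting points $x$. Lemma A.3 turns a controlled path into a route with $D=0$.

A segment of length $l$, run at unit speed with $u=\dot z+I^{-1}\nabla U$, costs at most $Cl$. Hence the relation is closed under limits of $(x,y)$. A path in $\Sigma$ is controlled by $u=\dot z$, and its cost tends to zero when it is run slowly. Together with (L3), this gives the following routes.

- **(R1)** If $x,y$ lie in one component of $\Sigma$, then $x\to y\ [U(x),0,0]$.
- **(R2)** Every $x$ satisfies $x\to y\ [U(x),0,0]$ for some stationary $y\in\mathcal C(x,U(x))$.
- **(R3)** If $h<U(x)$ and $(h,U(x)]$ contains no stationary value, there is $y\in\mathcal C(x,U(x))$ with $U(y)=h$ such that $x\to y\ [U(x),0,0]$ and $y\to x\ [U(x),0,U(x)-h]$.

For a stationary value $h$, let $(\mathrm P_h)$ be the statement that
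$$x\to y\ \ [h,\ h-\min\nolimits_AU,\ 0]$$
for every component $A$ of $\{U\le h\}$ and all $x,y\in A$. The next two lemmas form a joint induction.

**Lemma A.4 (Exit bound).** *Let $U(x)\le a<b$ and $\varepsilon>0$. Suppose $(\mathrm P_h)$ holds for all stationary values $h<b$. For cold schedules, all $y\in\mathcal C(x,a)$ and all $T\ge0$,*
$$\mathbb P_y(S_{\tau_b}\le T)\le e^{-2m(b-a-\varepsilon)}+(1+T)\,e^{-2m(b-U(x)-\varepsilon)}.$$

*Proof.* We may replace $x$ by a minimizer of $U$ on $\mathcal C(x,a)$, so that $x\in\Sigma$. Fix a small $\delta$, and let $\tau_H$ be the hitting time of $H=\mathcal C(x,U(x)+\delta)$. Let $\pi(a',b')$ be the supremum of $\mathbb P_y(\tau_{b'}<\tau_H)$ over $y\in\mathcal C(x,a')$ and all $(\rho,m)$-schedules.

*Step 1: one band.* Suppose $U(x)<a'$, $a'+2\delta<b'\le b$, and $[a',b']$ contains no stationary value. Let $h$ be the largest stationary value below $a'$. By (L2), (R2) and $(\mathrm P_h)$, every point of $\mathcal C(x,a')$ has a route to $x$ of height $a'$ and cost zero. Hence $\mathbb P_y(\tau_H<\tau_{a'+\delta})\ge e^{-m\delta}$ uniformly on that set.

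After $\tau_{a'+\delta}$, Lemma A.2 bounds the probability of reaching level $b'$ before $\{U\le a'\}$ by $e^{-2m(b'-a'-3\delta)}$. If the chain returns to $\{U\le a'\}$ first, it lands in $\mathcal C(x,a')$ by (L2). Therefore
$$\pi(a',b')\le e^{-2m(b'-a'-3\delta)}+(1-e^{-m\delta})\,\pi(a',b'),$$
which gives $\pi(a',b')\le e^{-2m(b'-a'-4\delta)}$.

*Step 2: several bands.* Fix $a'\in[U(x),b)$, and let $k$ be the number of stationary values. Cut $[a',b]$ at these values, trim $\delta$ from both ends of each piece, and discard the pieces whose remaining length is at most $2\delta$. This leaves at most $k$ intervals $[a_i,b_i]$, of total length at least $b-a'-4k\delta$. At time $\tau_{b_i}$ the chain lies in $\mathcal C(x,a_{i+1})$. The Markov property and Step 1 give
$$\pi(a',b)\le e^{-2m(b-a'-8k\delta)}.$$
With $a'=a$, this bounds the contribution of $\{\tau_b<\tau_H\}$.

*Step 3: repeated attempts.* An *attempt* begins at a visit to $H$. It continues until the chain reaches level $U(x)+3\delta$, and ends at the next return to $H$. On reaching that level, the chain is in $\mathcal C(x,U(x)+4\delta)$. By Step 2, each attempt reaches level $b$ with conditional probability at most $e^{-2m(b-U(x)-(8k+4)\delta)}$.

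By Lemma A.2(2), each attempt lasts more than one unit of clock time with conditional probability at least $1/2$. At most $T+1$ such long attempts begin by clock time $T$. So the expected number of all attempts begun by then is at most $2(T+1)$. A union bound, with $\delta$ small, completes the proof. ∎

**Lemma A.5 (Routes within a well).** *The following hold for every stationary value $h$.*

1. *If $W$ is a component of $\{U<h\}$ and $x,y\in\overline W$, then $x\to y\ [h,h-\min_WU,0]$.*
2. *Statement $(\mathrm P_h)$ holds.*
3. *If $l\le h$ and $\mathcal C(x,h)$ contains a point with $U<l$, then $x\to y\ [h,h-l,0]$ for some such point $y$.*

*Proof.* We use induction on $h$. Parts 1 and 3 are vacuous for $h=0$. For $h>0$, let $h^-$ be the preceding stationary value.

*Part 1.* Let $x_0$ minimize $U$ on $W$. By closedness we may take $x,y\in W$. Since $W$ is path connected, $x,y\in\mathcal C(x_0,b)$ for some $b\in(h^-,h)$. Take any $\delta>0$ with $b+5\delta<h$, and put $A=\mathcal C(x_0,b+5\delta)$ and $D^-=h^--U(x_0)$. By (L2), (R3) and $(\mathrm P_{h^-})$, every $w\in A$ satisfies
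$$w\to x_0\ [h,D^-,0]\qquad\text{and}\qquad w\to y\ [h,D^-,b-h^-].$$
So a trial of clock length $e^{2m(D^-+\delta)}$, started anywhere in $A$, comes within $\delta$ of $y$ with probability at least $q=e^{-2m(b-h^-+\delta)}$.

Start in the neighborhood $\mathcal C(x_0,b)$ of $x_0$ and run $\lceil2/q\rceil$ consecutive trials. They take clock time at most $e^{2m(b-U(x_0)+3\delta)}$. Lemma A.4 applies by the induction hypothesis, and shows that the chain leaves $A$ in this time with probability at most $3e^{-2m\delta}$. The probability that it stays in $A$ and every trial fails is at most $e^{-2}$. Thus $x_0\to y\ [h,h-U(x_0),0]$. Concatenate this with the route from $x$ to $x_0$.

*Part 2.* A nonstationary point at level $h$ lies in the closure of $\{U<h\}$. Each component of $\{U\le h\}$ is therefore a finite union of closed pieces of two kinds: closures of components of $\{U<h\}$, and components of $\Sigma$ at level $h$. By connectedness, any two of its points are linked by a chain of intersecting pieces. Apply part 1 and (R1) along the chain.

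*Part 3.* Follow such a chain from $x$ towards a point with $U<l$, and stop at the first piece $\overline W$ with $\min_WU<l$. Earlier pieces have minimum at least $l$, so $x\to w\ [h,h-l,0]$ for some $w\in\overline W$. By (R2) and closedness, $w\to w'\ [h,0,0]$ for some $w'$ in the compact set $W\cap\{U\le h^-\}$. By (L2), this set is a component of $\{U\le h^-\}$, and it contains the minimizer of $U$ on $W$. If $l>h^-$, take $y=w'$. Otherwise apply part 3 at level $h^-$. ∎

Lemma A.4 now holds unconditionally. Applying (R2) before and after part 3, and using (L2), gives one more route.

- **(R4)** Let $A$ be a component of $\{U\le b\}$ containing a point with $U<l$, and let $h$ be the largest stationary value at most $b$. Every $w\in A$ satisfies $w\to y\ [b,(h-l)^+,0]$ for some stationary $y\in A$ with $U(y)<l$.

### A.4 Decreasing temperature

Let $\bar m_t$ be nondecreasing. Call the schedule *$\rho$-settled after $s$* if
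$$\alpha_t\le\rho,\qquad |m_t/\bar m_t-1|\le\rho,\qquad\bar m_t\ge1/\rho\qquad\text{for all }t>s.$$
*Block $j$* consists of the rounds under consideration with $j\le\bar m_t<j+1$. For small $\rho$, each block extends to a $(4\rho,j)$-schedule, so the preceding lemmas apply within it. Put
$$\Phi_D(s,T)=\sum_{s<t\le T}\alpha_te^{-2D\bar m_t}.$$
For fixed $D$ and small $\rho$, Lemma A.1 gives
$$\mathbb P\big(\text{some round in }(s,T]\text{ is censored}\big)\le e^{-\bar m_{s+1}}\,\Phi_D(s,T).\tag{7}$$

**Lemma A.6 (Confinement).** *Fix $x\in\Theta$ and $a,D\in[0,b)$. There are $\rho,c>0$ with the following property. Suppose the schedule is $\rho$-settled after $s$ and $\Phi_D(s,T)\le2$, where $T\le\infty$. Started at round $s$ in $\mathcal C(x,U(x)+a)$, the censored chain leaves $\mathcal C(x,U(x)+b)$ by round $T$ with probability at most $e^{-c\bar m_{s+1}}$.*

*Proof.* Choose levels
$$U(x)+\max(a,D)<b_0<b_1<b_2<U(x)+b$$
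with no stationary value in $[b_0,b_2]$, and stop the chain at $\tau_{b_2}$. By (L2), it lies in $\mathcal C(x,b_0)$ whenever $U\le b_0$.

Block $j$ has clock length at most $2e^{2D(j+1)}$. By Lemma A.4, the probability of going from $\mathcal C(x,b_0)$ to level $b_1$ within the remainder of the block is at most $1/2$. The expected number of upcrossings of $[b_0,b_1]$ completed in block $j$ is therefore at most two.

After each such upcrossing, the chain reaches level $b_2$ before returning to $\{U\le b_0\}$ with probability at most $e^{-j(b_2-b_1)}$. This follows from Lemma A.2(1), which needs no upper bound on later values of $m_t$. Summing over $j>\bar m_{s+1}-1$ proves the lemma. ∎

**Lemma A.7 (Hitting).** *Let $A\subset\Theta$ be compact, $\mathcal M\subset\Theta$, $r>0$ and $0\le D'<D$. Suppose each $x\in A$ satisfies $x\to y\ [\infty,D',0]$ for some $y\in\mathcal M$. There is $\rho>0$ with the following property. If the schedule is $\rho$-settled after $s$ and $\Phi_D(s,T)\ge1/2$, then the probability that the censored chain stays in $A$ throughout $[s,T]$ without coming within $r$ of $\mathcal M$ is at most $e^{-\bar m_{s+1}}$.*

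*Proof.* For small $\rho$, some block $j$ contributes at least $j^{-2}$ to $\Phi_D(s,T)$. Its clock length is then at least $j^{-2}e^{2Dj}$. With $\delta=(D-D')/4$, it contains at least $e^{4j\delta}$ consecutive trials of length $e^{2j(D'+\delta)}$. Each trial started in $A$ succeeds with probability at least $e^{-2j\delta}$. The probability in question is thus at most $\exp(-e^{2j\delta})\le e^{-(j+1)}$. ∎

Given a final round $T$, let $t(E)$ be the largest $t$ with $\Phi_E(t,T)\ge1$. We now look at successively shorter windows ending at $T$, and confine the chain to a smaller set in each.

**Proposition A.8.** *Fix $D,\varepsilon>0$. There are $0<D_0<D_1<D$ and $\rho,c,C>0$ with the following property. Suppose the schedule is admissible, $m_t\to\infty$, $\limsup_t\alpha_t<\rho$ and $\sum_t\alpha_te^{-2Dm_t}=\infty$. Then $t(D_1)\to\infty$ as $T\to\infty$, and for large $T$,*
$$\mathbb P\big(\operatorname{dist}(\hat\theta_t,\mathcal M_D)\le\varepsilon\text{ for all }t\in[t(D_0),T]\big)\ge1-Ce^{-c\bar m_{t(D_1)}}.$$

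*Proof.* Choose $D'\in[0,D)$ with no depth in $(D',D)$. Put
$$\Gamma(b)=\bigcup_{y\in\mathcal M_D}\mathcal C(y,U(y)+b),$$
which is a finite union of compact sets. If $y\in\mathcal M_D$ and $b<D$, then $y$ minimizes $U$ on $\mathcal C(y,U(y)+b)$, and every other minimizer on that set also belongs to $\mathcal M_D$. In particular, $\Gamma(b)$ decreases to $\mathcal M_D$ as $b\downarrow0$.

Choose $0<\delta<\min\{\kappa/2,(D-D')/4\}$ such that $\Gamma(3\delta)$ lies within $\varepsilon$ of $\mathcal M_D$. Set
$$k=\lfloor D'/\delta\rfloor+2,\qquad D_0=\delta,\qquad D_1=k\delta,\qquad t_i=t(i\delta).$$
Then $D'<k\delta$ and $(k+2)\delta<D$. Since $\Phi_{D_1}(0,\infty)=\infty$, we have $t_k\le\dots\le t_1$ and $t_k\to\infty$. By construction, $\Phi_{i\delta}(t_i,T)\in[1,2]$. For $i\ge2$ and large $T$,
$$\Phi_{i\delta}(t_i,t_{i-1})\ge1-2e^{-2\delta\bar m_{t_k}}\ge\tfrac12.$$

Let $A_k=\Theta$ and $A_i=\Gamma((i+2)\delta)$ for $1\le i<k$. We claim that, for some $D_i'<i\delta$, every point of $A_i$ has a route $[\infty,D_i',0]$ to $\mathcal M_D$.

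For $i=k$, first descend to a stationary point $x$. If $\operatorname{dep}(x)\le D'$, apply (R4) with $l=U(x)$ and $b$ slightly above $U(x)+D'$. This reaches a lower stationary point with time exponent at most $D'$. Finitely many repetitions end in $\mathcal M_D$.

For $i<k$, apply (R4) to $\mathcal C(y,U(y)+(i+2)\delta)$ with $l=U(y)+\kappa$. The route ends at level $U(y)$, hence in $\mathcal M_D$. Its time exponent is at most $((i+2)\delta-\kappa)^+<i\delta$. This proves the claim.

Now start the censored chain from $\hat\theta_{t_k}$. Suppose it stays in $A_i$ throughout $[t_i,T]$, where $i\ge2$; this is automatic for $i=k$. By Lemma A.7, it visits $\Gamma(\delta)$ during $[t_i,t_{i-1}]$. By Lemma A.6, it stays in $\Gamma((i+1)\delta)=A_{i-1}$ from the first such visit until $T$. Each implication fails on an event of probability at most $Ce^{-c\bar m_{t_k}}$.

After $k-1$ steps, the chain is confined to $A_1=\Gamma(3\delta)$ throughout $[t_1,T]$. Finally, (7) transfers the conclusion to $(\hat\theta_t)$. ∎

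### A.5 Risk near the truth

In this subsection the model is well specified. Put $V(\theta)=\frac12|\theta-\theta^*|_{\theta^*}^2$. Then $U$ vanishes only at $\theta^*$, and $U/V\to1$ there.

**Lemma A.9.** *Fix $\varepsilon,m_0>0$. For every small enough $u_0>0$, the following holds when $\alpha$ is small enough, $n\alpha\ge m_0$ and $V(x)\le2u_0$. The uncensored update satisfies*
$$\Big|\mathbb EV(x')-(1-2\alpha)V(x)-\frac d{2n}\Big|\le\varepsilon\Big(\alpha V(x)+\frac1n\Big),$$
$$\mathbb E\big(V(x')-V(x)\big)^2\le\frac{CV(x)}n+\varepsilon u_0\Big(\alpha V(x)+\frac1n\Big).$$

*Proof.* Let $e=x-\theta^*$. On $G$, the point $x'$ is interior, so $\nu=0$ in (3). Since $\mathbb P(G^c)^{1/2}\le2\alpha/n$, the event $G^c$ contributes $O(\alpha/n)$ to each expectation below. We also have
$$I(x)^{-1}\nabla U(x)=e+O(|e|^2),\qquad\mathbb E|Z|^2\le C(\alpha^2|e|^2+1/n).$$
Equations (2) and (3) give
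$$\mathbb E(x'-x)=-\alpha e+O\big(\alpha|e|^2+(\alpha+n^{-1/2})(\alpha|e|+n^{-1/2})\big),$$
$$\mathbb E|x'-x|_{\theta^*}^2=\frac dn+O\Big(\frac{|e|+\alpha^{1/4}}n+\alpha^2|e|^2\Big).$$
Expand the quadratic $V$ and use $\alpha|e|n^{-1/2}\le\sqrt\alpha\,(\alpha|e|^2+1/n)$. The error in the first claim is at most
$$C\big(|e|+\alpha^{1/4}+n^{-1/2}\big)\big(\alpha|e|^2+1/n\big),$$
which suffices because $n\ge m_0/\alpha$. The second claim follows from $(V(x')-V(x))^2\le C(|e|^2+\sqrt\alpha)|Z|^2$ on $G$. ∎

**Lower bound.** Let the schedule be admissible with $\alpha_t\to0$, and fix a small $\varepsilon$. Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=(1-u/u_0)^+$, and put $\phi=\chi(V)$. For small $u_0$, we have $U\ge(1-\varepsilon)\phi$ on $\Theta$. Also,
$$\chi(u')\ge\chi(u)+\chi'(u)(u'-u)-\frac{(u'-u)^2}{2u_0}.$$
For $u\le2u_0$ we have $u\chi'(u)\le\chi(u)$, $u\le4\chi(u)$ and $\chi'(u)\ge1-2\chi(u)/u_0$. Lemma A.9 therefore gives
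$$\mathbb E\phi(x')\ge\Big(1-(2+3\varepsilon)\alpha-\frac{C_\varepsilon}n\Big)\phi(x)+\frac{d/2-2\varepsilon}n.$$
After enlarging $C_\varepsilon$, this also holds when $V(x)>2u_0$, because then $\phi(x')=\phi(x)=u_0/2$ on $G$.

Iterate from a late round, using $S_T\to\infty$ and $m_t\le(1+\varepsilon)\bar m_T$ for late $t\le T$. We obtain
$$R_T\ge(1-\varepsilon-o(1))\,\frac{d/2-2\varepsilon}{(2+3\varepsilon)(1+\varepsilon)\bar m_T+C_\varepsilon}.\tag{8}$$
Thus $\liminf_TR_T>0$ if $m_t$ is bounded, and $\liminf_Tm_TR_T\ge d/4$ if $m_t\to\infty$.

**Upper bound.** Fix $\varepsilon\le1/2$ and $D>\Delta$, so that $\mathcal M_D=\{\theta^*\}$. Choose $u_0$ as in Lemma A.9, with $U\le(1+\varepsilon)V$ on $\{V\le2u_0\}$. Suppose Proposition A.8 applies, with a neighborhood of $\theta^*$ inside this set, and that $\limsup_t\alpha_t$ is small enough for Lemma A.9. Put
$$g_t=\mathbb E\big[V(\hat\theta_t);\ V(\hat\theta_s)\le2u_0\text{ for all }s\in[t(D_0),t]\big].$$
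Then
$$g_t\le\big(1-(2-\varepsilon)\alpha_t\big)g_{t-1}+\alpha_t\,\frac{d/2+\varepsilon}{m_t}.$$
The definition of $t(D_0)$ gives $S_T-S_{t(D_0)}\ge\exp(2D_0\bar m_{t(D_1)})$. So both the initial term of this recursion and the exceptional probability in Proposition A.8 are $o(1/\bar m_{t(D_1)})$. Hence
$$R_T\le\frac{(1+\varepsilon)(d/2+\varepsilon)+o(1)}{(2-\varepsilon)\,\bar m_{t(D_1)}}.\tag{9}$$

### A.6 Proofs of the main results

*Proof of Theorem 3.1.* Part 1 follows from Proposition A.8.

For part 2, choose $D''\in(D,b)$. Then $\Phi_{D''}(s,\infty)\to0$. By Lemma A.6 and (7), the process started at round $s$ in $\mathcal C(x,U(x)+D)$ stays in $\mathcal C(x,U(x)+b)$ forever with probability tending to one.

The first of these sets is a neighborhood of $x$ in $\Theta$. Apply the positivity statement of Lemma A.3 to the segments ending at $x$, and take a finite cover of $\Theta$. This shows that, from any state at any late round, the process enters that neighborhood with positive probability. The Markov property completes the proof. ∎

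*Proof of Corollaries 3.2 and 3.4.* Suppose $m_t\to\infty$. If $2D\gamma>1$, the terms of the series are eventually at most $\alpha_tS_t^{-1-\delta}$ for some $\delta>0$, and these are summable. If $2D\gamma<1$, the partial sums are at least $S_te^{-2D(1+o(1))m_t}$, which is unbounded.

For part 1, choose $D>\Delta$ with $2D\gamma<1$. Then $\mathcal M_D=\{U=0\}$, and Theorem 3.1(1) gives $R_t\to0$ because $U$ is bounded and continuous. The same argument proves Corollary 3.4, since the subsampled schedule is admissible with $m_t\to\infty$ and $\gamma=0$.

For part 2, either hypothesis forces $m_t\to\infty$ and makes the series converge for some $D\in(0,\Delta)$. In the case $\sum_t1/n_t<\infty$, use $1/n_t=\alpha_t/m_t$ and $\alpha_te^{-2Dm_t}\le1/(2Dn_t)$. Take $x$ with $\operatorname{dep}(x)=\Delta$, and $b\in(D,\Delta)$. Then $U\ge U(x)>0$ on $\mathcal C(x,U(x)+b)$, and Theorem 3.1(2) gives $\liminf_tR_t>0$.

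Part 3 follows from (8). ∎

*Proof of Theorem 3.5.* If $m_t$ is bounded or $\gamma>1/(2\Delta)$, Corollary 3.2 gives $R_t\log S_t\to\infty$. Otherwise, apply (8) along a subsequence on which $m_t/\log S_t\to\gamma\le1/(2\Delta)$. This gives $\limsup_tR_t\log S_t\ge d\Delta/2$.

Now let $m_t\sim\gamma\log S_t$ with $0<\gamma<1/(2\Delta)$. Take $\bar m_t=\gamma\log(2+S_t)$ and $\Delta<D<1/(2\gamma)$. Since $\Phi_{D_1}(t(D_1),T)\le2$,
$$S_T-S_{t(D_1)}\le2e^{2D_1\bar m_T}=o(S_T).$$
Hence $\bar m_{t(D_1)}\sim m_T$. Letting $\varepsilon\to0$ in (8) and (9) yields $R_T\sim d/(4m_T)$.

The choice $n_t=\lceil\gamma\log(2+S_t)/\alpha_t\rceil$ therefore gives $R_t\log S_t\to d/(4\gamma)$. Let $\gamma\uparrow1/(2\Delta)$. ∎

*Proof of Proposition 3.6.* Here $\gamma=\alpha\liminf_tn_t/\log t$. The proofs of (9) and Theorem 3.1(2) require only that $\limsup_t\alpha_t$ lie below a constant determined by the model and the fixed levels and tolerances.

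For part 1, apply (9) with $D=\Delta/(1-\zeta/2)$ and $\varepsilon=1/2$. For part 2, repeat the proof of Corollary 3.2(2) with $D=\Delta/(1+\zeta/2)$. ∎

*Proof of Proposition 3.7.* Put $E=\operatorname{dep}(x)$ and $\bar m_t\equiv m=n\alpha$. Take $\delta\in(0,E/2)$ with no stationary value in $(U(x)+E,\,U(x)+E+2\delta]$. By (7), censoring is negligible over the horizons below.

By Lemma A.6, with probability tending to one the process stays in $\mathcal C(x,U(x)+E-\delta)$ up to clock time $e^{2m(E-2\delta)}$. This set contains no point below $U(x)$, which proves the lower bound.

The same lemma keeps the process in $A=\mathcal C(x,U(x)+E+2\delta)$ up to clock time $e^{2m(E+\delta)}$. By (R4), every point of $A$ has a route $[\infty,E,0]$ to $\{U\le U(x)-\kappa\}$. Lemma A.7 with $D=E+\delta$ shows that $U$ falls below $U(x)$ by that time, with probability tending to one. Let $\delta\to0$. ∎

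## Appendix B. Proofs of Results in Section 4

*Proof of Proposition 4.1.* **Assumptions.** Ordered Gaussian mixtures are identifiable. For distinct means, the functions $(X-\mu_i)e^{-(X-\mu_i)^2/2}$ are linearly independent, so the Fisher information is positive definite.

Up to a term free of $\mu$, we have $\ell_\mu(X)=\log\sum_ie^{\mu_iX-\mu_i^2/2}$. Let $\mu$ range over a small complex neighborhood of $\Theta$. For large $|X|$, the gaps between the means make one term dominate the sum. For bounded $X$, every term has positive real part. So the logarithm extends holomorphically to a neighborhood independent of $X$, with modulus at most $C(1+|X|)$.

Cauchy's estimates give $B(X)\le C(1+|X|)$. Gaussian tails then give the moment condition, the information identities and the smoothness of $I$. Integrating over $X$ shows that $U$ is analytic, so Assumption 2.2 holds.

**Depth.** Up to an additive constant, $U$ equals
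$$\tilde U(\mu)=-\mathbb E_{P^*}\log\sum_ie^{-(X-\mu_i)^2/2}.$$
With probability $2/3$, the sample $X$ comes from the left pair of components, which has mean $0$ and variance $2$. Otherwise $X=L+\xi$ with $\xi\sim N(0,1)$.

At $y=(0,L-\frac12,L+\frac12)$, keep only the first term of the sum for the left pair. For the right component, keep the other two terms, whose sum is at least $2e^{-\xi^2/2-1/8}$. This gives
$$\tilde U(y)\le\tfrac23+\tfrac13\big(\tfrac58-\log2\big)<\tfrac56-0.189.$$

Next take any points of $\Theta$ with $\mu_2=L/2$, as $L\to\infty$. Along a subsequence, $\mu_1\to a$ and $\mu_3-L\to b$ in $[-\infty,\infty]$. The integrand is at least $-\log3$. It tends to $(X-a)^2/2$ on the left pair and to $(\xi-b)^2/2$ on the right component. By Fatou's lemma,
$$\liminf_{L\to\infty}\ \min_{\mu_2=L/2}\tilde U(\mu)\ge\tfrac23+\tfrac16=\tfrac56.$$

Let $y'$ minimize $U$ on $\{\mu_2\ge L/2\}$. Then $0<U(y')\le U(y)$. For large $L$, the set $\mathcal C(y',U(y')+0.18)$ misses $\{\mu_2=L/2\}$. It therefore lies in $\{\mu_2>L/2\}$ and contains no point below $U(y')$. Hence $\Delta\ge\operatorname{dep}(y')\ge0.18$. ∎

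*Proof of Proposition 4.2.* Let $p$ and $p'$ be consecutive fits. Let $\xi$ be the vector of batch frequencies minus its conditional mean, so that $\mathbb E|\xi|^2\le1/n_t$. Since $p'$ has likelihood at least that of $p$,
$$\alpha_t\big(U(p')-U(p)\big)+(1-\alpha_t)\,\mathsf{KL}(p\|p')\le\xi\cdot\log(p'/p)\le C|\xi|\,|p'-p|.$$
For $\alpha_t\le1/2$, Pinsker's inequality and the Lipschitz continuity of $U$ give
$$U(p')-U(p)\le C|\xi|^2/\alpha_t,\qquad|p'-p|\le C(\alpha_t+|\xi|).$$
The expected sum of all increases of $U$ after round $s$ is thus at most $C\sum_{t>s}1/m_t$. By Markov's inequality, a bound of the same form holds for the probability that $U$ ever exceeds $b$.

The only other way to leave $\mathcal W$ is to jump to the rest of $\{U\le b\}$, which lies at positive distance. For small $\bar\alpha$, such a jump requires $|\xi|\ge c$. At round $t$ this has probability at most $C/n_t\le C/m_t$. Summing over $t>s$ completes the proof. ∎
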